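# Superlinear Communication Savings from Cache-enabled Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) can save communication by reusing cached backward derivatives. In CELU-VFL, a workset table holds $W$ mini-batches, and each is used for at most $R$ updates. One might expect $R$ updates per batch to save at most a factor $R$ in communication rounds.

This paper shows that the limit is $R^2$. We consider quadratic objectives with condition number $\kappa$, and all schedules in which the step size of a cached batch depends only on its age. Up to logarithmic factors, the best speed-up over optimally tuned vanilla training is
$$\min\{W,\;R^2,\;\sqrt\kappa\}.$$
The ceiling holds for arbitrary real step sizes. An explicit schedule with nonnegative steps attains it by replaying each batch in bursts that become shorter and stronger as the batch ages. To our knowledge, the best previous speed-up in this class was linear in $R$. The growing steps are necessary: a schedule whose first step is its largest gains at most $2R$ as $\kappa\to\infty$.

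## 1 Introduction

In VFL, Party A holds some features of each instance, and Party B holds the remaining features and the labels. In each round, A sends forward activations and B returns backward derivatives. This exchange often dominates the training time.

**(Cache-enabled Local Updates)** FedBCD [2] amortizes the exchange by making $R$ consecutive updates from the latest batch. CELU-VFL, proposed by Fu et al. [1], keeps the last $W$ batches in a *workset table* and visits them in round-robin order. Its analysis credits local updates with a factor $R$ in communication, discounted by an error term.

**(Motivation)** The workset table separates how *long* a batch is kept from how *often* it is used. When $W>R$, one can choose the ages at which a batch is replayed, as well as the step size of each replay. We therefore ask: *with $R$ updates per batch and a table of size $W$, how many rounds can the best schedule save?*

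The natural guess is a factor $R$, since the number of updates grows by that factor. The best construction we know, a multistep method of Repnikov, Faleichik and Moysa [3], reaches this factor using $R$ consecutive ages. We show that gaps between the ages allow much more.

**(Summary of Contributions)** Our results concern quadratic objectives and plain gradient steps.

- We construct *burst replay*, whose speed-up is $\min\{W,R^2,\sqrt\kappa\}$ up to logarithmic factors.
- We prove that no schedule exceeds this quantity by more than a constant factor. Hence the useful table size is about $R^2$.
- We show that a superlinear gain requires some stale updates to be larger than the first update. We also compute the exact limit of equal-step round-robin replay.
- We extend the analysis to mini-batch noise.

## 2 Preliminaries

### 2.1 Vertical Federated Learning

We take linear bottom models $Z_A=X_A\theta_A$ and $Z_B=X_B\theta_B$, with a loss that is quadratic in the activations. Least squares is the standard example. For $\theta=(\theta_A,\theta_B)$, the objective is
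$$f(\theta)=f(\theta^*)+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad \kappa^{-1}I\preceq H\preceq I,\quad \kappa\ge2 .$$
In round $t$, each party $P$ caches its backward derivatives $\nabla Z_P^{(t)}$. A local update back-propagates a cached derivative through the bottom model. We assume exact gradients until Section 4.2.

This is Party A's rule in [1], without instance weighting. We let Party B use the same rule. Our ceiling holds even when only A has trainable parameters, so it does not depend on B's rule.

### 2.2 Replay Schedules

An **$(R,W)$-schedule** is a real vector $c=(c_0,\dots,c_{W-1})$ with at most $R$ nonzero entries. The entry $c_j$ is the step size given to a batch that was exchanged $j$ rounds ago. Several updates at the same age merge into one entry. Starting from an empty table, training follows
$$\theta_{t+1}=\theta_t-\sum_{j=0}^{\min\{t,W-1\}}c_j\nabla f(\theta_{t-j}).\tag{1}$$

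Write $c(w)=\sum_jc_jw^j$ and
$$P_\lambda(w)=1-w+\lambda w\,c(w).$$
Along an eigenvector of $H$ with eigenvalue $\lambda$, the error $e_t=\theta_t-\theta^*$ has generating function $e_0/P_\lambda(w)$. The worst-case asymptotic contraction per round is therefore
$$r(c,\kappa)=\max\{1/|w|:\ P_\lambda(w)=0,\ \lambda\in[1/\kappa,1]\}.$$
The schedule *converges* if $r(c,\kappa)<1$.

Vanilla training has $R=W=1$, and its best step size gives $r=(\kappa-1)/(\kappa+1)$. The **speed-up** of a convergent schedule is
$$S(c,\kappa)=\frac{\log(1/r(c,\kappa))}{\log\frac{\kappa+1}{\kappa-1}}.$$
It is the factor saved in communication rounds as the target error tends to zero. The denominator lies between $2/\kappa$ and $3/\kappa$.

## 3 Burst Replay

The construction uses the following notation:

- $m=2^L$: the number of rounds between bursts;
- $\beta=1-1/L$: the growth exponent of the steps;
- $T=DL$, where $D$ is a large absolute integer constant;
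- $a_j$: the unnormalized step size at age $j$, initially zero.

### 3.1 Overview

On an ill-conditioned problem, the speed-up is governed by the total step size $\sum_jc_j$. The difficulty is to make this total large using few entries while keeping (1) stable.

Suppose we placed large steps only at ages $m,2m,3m,\dots$. Oscillations whose period divides $m$ would then resonate. We instead place a short burst of steps just *before* each multiple of $m$, which shifts the phase of the feedback in the stable direction.

The $k$-th burst has about $m/k$ updates of size about $k$. Each burst therefore contributes about $m$ to the total. With $m$ bursts, the total is about $m^2$, while the number of updates is only about $\sum_{k\le m}m/k\approx m\log m$. A short dense prefix keeps the first bursts stable.

### 3.2 Shrinking Bursts

For all integers $k,l$ with
$$1\le k\le2Lm,\qquad 1\le l\le\min\{km,\lceil2L(1+m/k)\rceil\},$$
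add to $a_{km-l}$ the amount
$$k^\beta e^{-k/m}(1+k/m)^{-l}.\tag{2}$$

### 3.3 Dense Prefix and Normalization

For $0\le j<m$, put
$$q_j=\sum_{N\in\{1,2,4,\dots,m\}}\frac{\max\{2N-2j-1,\,0\}}{N}.$$
Add $2T^2q_j$ to $a_j$. For each $1\le k\le2LT^4$, also add $T^2e^{-k/T^4}q_j$ to both $a_{km+j}$ and $a_{km-j-1}$.

For $\kappa\ge m^4$, burst replay is the schedule
$$c_j=\frac{a_j}{T^7(1+\varepsilon)^{j+1}},\qquad \varepsilon=\frac{m^2}{\kappa T^8}.\tag{3}$$

***Discussion.*** All steps are nonnegative, and each round still exchanges only one batch of activations and derivatives. The bursts occupy $O(L^2m)$ ages, and the prefix occupies $(2LT^4+1)m$ ages. For large $L$, the schedule therefore needs
$$\text{at most }3D^4L^5m\text{ updates per batch, and a table of size }2Lm^2.\tag{4}$$

## 4 Analysis

### 4.1 Convergence Analysis

All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $R,W\ge1$ be integers, let $\kappa\ge2$, and put $\mu=\min\{W,R^2,\sqrt\kappa\}$.*

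1. *Every convergent $(R,W)$-schedule satisfies $S(c,\kappa)\le C\mu$.*
2. *Some $(R,W)$-schedule with nonnegative entries converges and satisfies*
$$S(c,\kappa)\ge\frac{\mu}{C\log^{18}(2\mu)}.$$

***Remark.*** The ceiling $\sqrt\kappa$ is classical [4, 5, 6]. The new part is the term $R^2$, in both directions. We have not optimized the exponent 18. With our constants, burst replay overtakes the linear construction of [3] only for very large $R$.

***Communication Complexity.*** Up to logarithmic factors, the best schedule asymptotically needs
$$\frac{\kappa}{W}+\frac{\kappa}{R^2}+\sqrt\kappa$$
rounds per digit of accuracy. Thus about $\kappa^{1/4}$ updates per batch are necessary and sufficient to reach the optimal $\sqrt\kappa$ rounds. The total number of updates then falls as well, from about $\kappa$ to about $\kappa^{3/4}$ per digit.

### 4.2 Mini-batch Analysis

Suppose each round draws an independent batch of size $B$. Its gradient is $He_t+\zeta_t$. Conditionally on the past, assume that
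$$\mathbb E\zeta_t=0,\qquad \mathbb E\|\zeta_t\|^2\le(\alpha\|e_t\|^2+\nu^2)/B.$$
For least squares on a finite dataset, this holds for some $\alpha$ and $\nu$. The same noise $\zeta_t$ enters every replay of batch $t$.

**Proposition 2.** *For every $B$, the mean $\mathbb Ee_t$ equals the noiseless error. Moreover, if $r(c,\kappa)<r'<1$, there is $K=K(c,\kappa,r')$ such that $B\ge K\alpha$ implies*
$$\mathbb E\|e_t\|^2\le K\left(r'^{\,2t}\|e_0\|^2+\nu^2/B\right).$$

Since $\mathbb E\|e_t\|^2\ge\|\mathbb Ee_t\|^2$, the ceiling holds at every batch size. For large batches, burst replay keeps its rate down to a noise floor.

## 5 Comparison of Schedules

The next result shows why simpler schedules cannot be superlinear.

**Proposition 3.**

1. *If a fixed schedule converges for every $\kappa$, then $\lim_{\kappa\to\infty}S(c,\kappa)=\frac12\sum_jc_j$. Its first nonzero entry has magnitude at most $4$. If no later entry is larger in magnitude, the limit is at most $2R$.*
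2. *For $c_0=\dots=c_{W-1}=\eta>0$, the supremum of this limit over such $\eta$ is $W\sin^2(\pi/(2W))$.*

Part 2 covers FedBCD when $W=1$, and one round-robin visit per round when $W=R$.

| Schedule | Table size | Speed-up for large $\kappa$ |
|---|---|---|
| Consecutive reuse [2] | $1$ | $1$ |
| Equal-step round-robin | $R$ | $R\sin^2\frac{\pi}{2R}\sim\frac{\pi^2}{4R}$ |
| Linearly decreasing steps [3] | $R$ | $R$ |
| Any schedule whose first step is largest | any | at most $2R$ |
| **Burst replay** | $R^2$ | $\Omega(R^2/\log^{18}(2R))$ |
| **Any schedule** | any | $O(R^2)$ |

The first two rows do not contradict the experiments of [1]. Those use neural networks, AdaGrad and instance weighting, which lie outside model (1).

## 6 Related Works

***Local updates with stale derivatives.*** FedBCD [2], CELU-VFL [1] and Flex-VFL [7] analyze particular update rules for smooth nonconvex objectives. Target-based surrogates [8] and CoeF-SFL [9] reuse an output-space derivative together with a correction term. We study a narrower class of objectives and optimize over all age-based schedules.

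***Methods with gradient memory.*** Recursion (1) is an explicit Adams-type method. The closest earlier result is [3, Theorem 1], which gives a first-order method with $R$ consecutive, linearly decreasing coefficients and a real stability interval of length $2R$. With slight damping, its speed-up approaches $R$. Our prefix is a mixture of these Fejér-type coefficients, which also appear in delayed feedback control [10]. With $\varepsilon=0$, our construction gives an Adams-type method with $R$ nonzero coefficients and a stability interval of length $R^2/\mathrm{polylog}\,R$.

***Acceleration.*** Heavy-ball momentum [11] attains speed-up of order $\sqrt\kappa$ with one extra buffer. Theorem 1 does not improve on that rate. It determines what replay alone can achieve.

The first step of our ceiling proof is the gain-margin argument of [4], applied to optimization in [5]. We add a weak-type estimate that detects sparsity. Fractional powers that keep a stability contour away from the spectrum appear in [12], with dense kernels. Acceleration under a fixed gradient delay is studied in [13].

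## 7 Conclusion

On quadratic objectives, a table of $W$ batches with $R$ updates each saves a factor $\min\{W,R^2,\sqrt\kappa\}$ in communication, up to logarithms. Reaching this limit requires large steps on old batches at carefully chosen ages. We leave open the exact logarithmic factor, good schedules for small $R$, and non-quadratic objectives.

## References

1. F. Fu, X. Miao, J. Jiang, H. Xue, B. Cui. Towards communication-efficient vertical federated learning training via cache-enabled local updates. *PVLDB* 15(10), 2022.
2. Y. Liu et al. FedBCD: A communication-efficient collaborative learning framework for distributed features. *IEEE Trans. Signal Processing*, 2022.
3. V. Repnikov, B. Faleichik, A. Moysa. Stabilized explicit Adams-type methods. arXiv:2012.06767.
4. P. Khargonekar, A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automatic Control* 30(10), 1985.
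5. V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593.
6. A. Sarlette. Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402.
7. T. Castiglia, S. Wang, S. Patterson. Flexible vertical federated learning with heterogeneous parties. arXiv:2208.12672.
8. J. W. Lavington, S. Vaswani, R. Babanezhad, M. Schmidt, N. Le Roux. Target-based surrogates for stochastic optimization. *ICML*, 2023.
9. J. Bae, J.-H. Ahn. CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency. arXiv:2609.34360.
10. D. Dmitrishin, A. Khamitova. Methods of harmonic analysis in nonlinear dynamics. *Comptes Rendus Mathématique* 351, 2013.
11. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5), 1964.
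12. D. Yarotsky. Corner gradient descent. arXiv:2504.12519.
13. M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

## A Proofs

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

### A.1 Proof of Theorem 1, Part 1

Fix $s\in(1,1/r(c,\kappa))$. Put $\delta=s-1$ and $b(w)=wc(w)$. It suffices to prove $\delta\kappa\lesssim\mu$ and then let $s\uparrow1/r(c,\kappa)$.

No $P_\lambda$ with $\lambda\in[1/\kappa,1]$ vanishes on $|w|\le s$. Hence $\Psi=P_1/P_{1/\kappa}$ is holomorphic there, with $\Psi(0)=1$ and $\Psi(1)=\kappa$. It omits $(-\infty,0]$, because for $t\ge0$,
$$P_1+tP_{1/\kappa}=(1+t)P_\lambda,\qquad \lambda=\frac{1+t/\kappa}{1+t}\in[1/\kappa,1].$$
So $G=\sqrt\Psi$ has positive real part and $G(0)=1$. The Schwarz lemma gives
$$|G(w)|\le\frac{s+|w|}{s-|w|}.\tag{5}$$
Solving for $b$ gives $b=(1-w)(\Psi-1)/(1-\Psi/\kappa)$. Therefore
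$$|b|\le2|1-w|(|\Psi|+1)\quad\text{wherever }|\Psi|\le\kappa/2.\tag{6}$$

**Claim 1.** $\delta\kappa\lesssim\sqrt\kappa$, *and* $s<6$.

*Proof.* Taking $w=1$ in (5) gives $\delta\le2/(\sqrt\kappa-1)$. ∎

**Claim 2.** $\delta\kappa\lesssim R^2$.

*Proof.* Let $\mathbb P$ be normalized arc length on $|w|=s$. We first recall Kolmogorov's weak-type argument. For $t>0$, the harmonic function $\operatorname{Re}\frac{G}{G+t}$ is nonnegative, is at least $1/2$ where $|G|\ge t$, and has mean $1/(1+t)$. Hence $\mathbb P(|\Psi|\ge t^2)\le2/t$.

By (6) and $s<6$, the inequality $|b|>t\ge28$ forces $|\Psi|>\min\{t/28,\kappa/2\}$. Thus, for all $t>0$,
$$\mathbb P(|b|>t)\lesssim t^{-1/2}+\kappa^{-1/2}.$$

Let $M=\max_{|w|=s}|b|$. Since $b$ has at most $R$ terms, Cauchy–Schwarz and Parseval give
$$M^2\le R\int|b|^2\,d\mathbb P=R\int_0^M2t\,\mathbb P(|b|>t)\,dt\lesssim R\left(M^{3/2}+M^2\kappa^{-1/2}\right).$$
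It follows that $\min\{M,\kappa\}\lesssim R^2$.

If $\kappa\lesssim R^2$, Claim 1 suffices. Otherwise $M\lesssim R^2$. The function $1-w$ has a zero inside the circle and modulus at least $\delta$ on it. The function $1-w+b/\kappa$ has no zero inside. Rouché's theorem therefore forces $\delta\le M/\kappa$. ∎

**Claim 3.** $\delta\kappa\lesssim W$.

*Proof.* By Claim 1, we may assume $\kappa\ge32W^2$. Let $\rho=1-1/(2W)$. On $|w|=\rho$, (5) gives $|\Psi|\le16W^2$. Then (6) gives
$$|b(w)|\le34W^2|1-w|=34W^2|w-\rho^2|/\rho.$$
Since $\deg b\le W$, the function
$$\frac{b(w)}{(w-\rho^2)(w/\rho)^{W-1}}$$
is holomorphic on $|w|\ge\rho$, including at infinity. By the maximum principle, it is bounded there by $34W^2/\rho$. Hence $|b(w)|\lesssim W$ for real $w\in[1,1+1/W]$.

The polynomial $P_{1/\kappa}$ is positive on $[0,s]$. Evaluating it at $1+\min\{\delta,1/W\}$ gives $\min\{\delta,1/W\}\lesssim W/\kappa$. So either $\delta\kappa\lesssim W$, or $\kappa\lesssim W^2$ and Claim 1 applies. ∎

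The three claims prove Part 1.

### A.2 Frequency Response of Burst Replay

We first choose $D$ large and then take $L\ge L_0(D)$. In particular, $m\ge T^4$. The hidden constants in this subsection do not depend on $D$.

For $\omega\in[0,\pi]$, define the frequency response
$$A(\omega)=\sum_ja_je^{i(j+1/2)\omega}.$$
Let $y\in(-\pi,\pi]$ satisfy $y\equiv m\omega\pmod{2\pi}$, and set
$$\sigma=\frac1m-iy,\qquad \gamma=m(1-e^{-i\omega}),\qquad v=\frac{m}{1+|\gamma|}.$$
Then $v\asymp\min\{m,1/\omega\}$ and $v\ge1/3$. Since $\operatorname{Re}\gamma\ge0$, we have $|t+\gamma|\asymp t+|\gamma|$ for $t>0$.

We begin with a lemma on the integral that describes the bursts.

**Lemma 4.** *For $\beta\in[1/2,1]$ and $x\in\mathbb C\setminus(-\infty,0)$, let*
$$h(x)=\int_0^\infty\frac{t^\beta e^{-t}}{t+x}\,dt.$$
*The following hold uniformly in $\beta$.*

1. *For $x\ne0$, $\arg h(x)$ lies between $0$ and $-\arg x$.*
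2. *$|h(x)|\asymp1/(1+|x|)$.*
3. *There is an absolute $x_0>0$ such that $|\arg h(x)|\le\pi/8$ when $|x|\le x_0$.*

*Proof.* Every $1/(t+x)$ lies in the convex cone described in Part 1, and hence so does the integral.

For the other parts, by conjugation we may assume $\operatorname{Im}x\ge0$. Rotate the path of integration to $\arg t=\pi/4$, where $|t+x|\gtrsim|t|+|x|$. By dominated convergence, $h$ extends continuously in $(\beta,x)$ to the closed upper half-plane. Also, $xh(x)\to\Gamma(1+\beta)$ uniformly as $|x|\to\infty$.

The extension has no zeros. It is positive for $x\ge0$ and has negative imaginary part for $\operatorname{Im}x>0$. For $x<0$, its imaginary part is $-\pi|x|^\beta e^{-|x|}$ by the Sokhotski–Plemelj formula. Compactness gives Part 2. Uniform continuity near $0$ and $h(0)=\Gamma(\beta)\ge1$ give Part 3. ∎

Define
$$\Phi=me^{-i\omega/2}\sigma^{-\beta}h(\sigma\gamma).$$

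**Lemma 5.**

1. *$|\Phi|\asymp\dfrac{m}{|\sigma|(1+|\sigma\gamma|)}\lesssim\dfrac{v}{|\sigma|^2}$.*
2. *$\arg\Phi\in\left[-\frac{3\pi}2+\frac\pi{2L},\ \frac\pi2-\frac\pi{2L}\right]$. In particular, $\operatorname{Im}\Phi\le L|\operatorname{Re}\Phi|$.*
3. *If $y\ge0$, then $\operatorname{Re}\Phi\ge0$.*

*Proof.* Since $2^{-L}\le|\sigma|\le4$, we have $|\sigma|^\beta\asymp|\sigma|$. Part 1 follows from Lemma 4 and the inequality $(1+|\gamma|)|\sigma|\le4(1+|\sigma\gamma|)$.

At $\omega=0$ we have $\Phi>0$. For $\omega>0$, let $\varphi=\arg\sigma\in(-\pi/2,\pi/2)$. Then
$$\arg\Phi=-\omega/2-\beta\varphi+\arg h(\sigma\gamma),\qquad \arg\gamma=(\pi-\omega)/2.\tag{7}$$
By Lemma 4, $\arg\Phi$ lies between $-\omega/2-\beta\varphi$ and $-\pi/2-(1+\beta)\varphi$. Both numbers belong to the interval in Part 2. If $y\ge0$, then $\varphi\le0$, so both are at least $-\pi/2$. ∎

To describe the prefix, put $\tau=T^{-4}$ and
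$$Q=\sum_jq_j\cos\big((j+\tfrac12)\omega\big),\qquad U=1+2\sum_{k\ge1}e^{-k\tau+iky}=\frac{\sinh\tau+i\sin y}{\cosh\tau-\cos y}.$$
We have $\operatorname{Re}U>0$ and $|U|\lesssim T^4$. For $-1\le y<0$,
$$\operatorname{Re}U\asymp\frac{\tau}{\tau^2+y^2},\qquad -\operatorname{Im}U\asymp\frac{|y|}{\tau^2+y^2}.\tag{8}$$

**Lemma 6.** *We have $\sum_ja_j\le2m^2$. Also, $0\le Q\lesssim v$ on $[0,\pi]$, and $Q\asymp v$ on $[0,\pi/2]$. Finally,*
$$\operatorname{Re}A=\operatorname{Re}\Phi+T^2Q(1+\operatorname{Re}U)+O(v),\tag{9}$$
$$\operatorname{Im}A=\operatorname{Im}\Phi+T^2Q\operatorname{Im}U+O(T^2Lv).\tag{10}$$

*Proof.* **The prefix.** The Fejér identity gives
$$Q=\cos\frac\omega2\sum_{N\in\{1,2,4,\dots,m\}}\frac{\sin^2(N\omega/2)}{N\sin^2(\omega/2)}.$$
Each summand is $O(\min\{N,1/(N\omega^2)\})$, so the sum is $O(v)$. The summand with the largest $N\le\min\{m,\pi/\omega\}$ is at least $4N/\pi^2\gtrsim v$. This proves the bounds on $Q$.

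Let $\widetilde Q=\sum_jq_j\sin((j+\frac12)\omega)$. Each of the $L+1$ sequences making up $q$ is nonincreasing, is bounded by $2$, and has sum $N\le m$. Abel summation gives $|\widetilde Q|\lesssim Lv$.

Extending the prefix to all $k\ge1$ adds total weight $O(T^6me^{-2L})=O(1)$. Its contribution to $A$ is therefore
$$T^2Q(1+U)+2iT^2\widetilde Q+O(1).$$
Its total weight is $O(T^6m)$, which is at most $m^2$ for large $L$.

**Removing the truncation of the bursts.** Summing (2) over all $l\ge1$ gives at most $me^{-k/m}$. So the bursts have total weight at most $m^2$, and $\sum_ja_j\le2m^2$.

The terms with $k>2Lm$ have total weight at most $m^2e^{-2L}\le1$. The same bound holds for the terms with $l>\lceil2L(1+m/k)\rceil$, because $\log(1+k/m)\ge k/(k+m)$.

For the terms with $l>km$, we use
$$\sum_{l\ge1}(1+k/m)^{-l}e^{-il\omega}=\frac{me^{-i\omega}}{k+\gamma}$$
and $(1+k/m)^{-km}\le2^{-k}$. These terms contribute at most $\sum_kk2^{-k}m/|k+\gamma|\lesssim v$ in modulus. Hence the contribution of the bursts to $A$ is
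$$me^{-i\omega/2}\sum_{k\ge1}g(k)e^{iky}+O(v),\qquad g(t)=\frac{t^\beta e^{-t/m}}{t+\gamma}.$$

**From the sum to an integral.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $t\le1/2$ and $1$ for $t\ge1$. For $t\ge1/2$ and $0\le p\le3$,
$$|g^{(p)}(t)|\lesssim\frac{t^{\beta-p}}{1+|\gamma|}.$$
Thus $\|(\chi g)'''\|_1\lesssim1/(1+|\gamma|)$. Poisson summation gives
$$\sum_{k\ge1}g(k)e^{iky}=\sum_{n\in\mathbb Z}\int\chi(t)g(t)e^{i(y-2\pi n)t}\,dt.$$
For $n\ne0$ we have $|y-2\pi n|\ge\pi|n|$. After three integrations by parts, these terms total $O(1/(1+|\gamma|))$. Removing $\chi$ from the term $n=0$ costs at most $\int_0^1|g|\lesssim1/(1+|\gamma|)$. Finally,
$$\int_0^\infty\frac{t^\beta e^{-\sigma t}}{t+\gamma}\,dt=\sigma^{-\beta}h(\sigma\gamma).$$
This identity holds for real $\sigma>0$ by substitution, and for $\operatorname{Re}\sigma>0$ by analytic continuation. So the bursts contribute $\Phi+O(v)$, and (9) and (10) follow. ∎

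The next lemma excludes the values of $A$ that could make the schedule unstable.

**Lemma 7.** *No $\omega\in[0,\pi]$ satisfies both*
$$0\le\operatorname{Re}A\le\frac{\min\{m^2,1/\omega\}}{T}\qquad\text{and}\qquad\operatorname{Im}A\ge2T^7\sin\frac\omega2.\tag{11}$$

*Proof.* Suppose (11) holds. We treat three ranges of $\omega$.

**Low frequencies: $\omega\le\pi/m$.** Here $y=m\omega\ge0$ and $v\asymp m$. Lemma 5 gives $\operatorname{Re}\Phi\ge0$, and (9) gives $\operatorname{Re}A\ge\operatorname{Re}\Phi+m$.

If $|\sigma|^2>x_0$, it follows that $\operatorname{Re}A\gtrsim m/|\sigma|$. Otherwise $|\sigma\gamma|\le x_0$, since $|\gamma|\le y\le|\sigma|$. Then (7) and Lemmas 4 and 5 give $-\pi/4\le\arg\Phi\le\pi/2-\pi/(2L)$ and $|\Phi|\asymp m/|\sigma|$. In both cases,
$$\operatorname{Re}A\gtrsim\frac{m}{L|\sigma|}\asymp\frac{\min\{m^2,1/\omega\}}{L}.$$
Since $T=DL$, this contradicts (11) for large $D$.

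In the other two ranges, (11) gives $\operatorname{Re}A=O(v)$. So (9) becomes
$$-\operatorname{Re}\Phi=T^2Q(1+\operatorname{Re}U)+O(v).\tag{12}$$
Combining (10), (12) and $\operatorname{Im}\Phi\le L|\operatorname{Re}\Phi|$ yields
$$\operatorname{Im}A\le T^2Q\big[L(1+\operatorname{Re}U)+\operatorname{Im}U\big]+O(T^2Lv).\tag{13}$$

**High frequencies: $\omega\ge\pi/2$.** Here $v\asymp1$, so (13) gives $\operatorname{Im}A\lesssim LT^6$. For large $D$, this contradicts $\operatorname{Im}A\ge\sqrt2\,T^7$.

**Middle frequencies: $\pi/m<\omega<\pi/2$.** Here $Q\asymp v$, so (12) gives
$$-\operatorname{Re}\Phi\asymp T^2v(1+\operatorname{Re}U)>0.\tag{14}$$
By Lemma 5, this forces $y<0$ and $|\sigma|\lesssim1/T$. Thus (8) applies. We show that $\operatorname{Im}A<0$, which contradicts (11).

*Case 1: $|y|\ge T^{-3}$.* Then $|y|\ge T\tau$. By (8),
$$-\operatorname{Im}U\gtrsim1/|y|\gtrsim T,\qquad -\operatorname{Im}U\gtrsim(|y|/\tau)\operatorname{Re}U\ge T\operatorname{Re}U.$$
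Hence $-\operatorname{Im}U\gtrsim DL(1+\operatorname{Re}U)$. For large $D$, the right side of (13) is negative.

*Case 2: $|y|<T^{-3}$.* Then $|\sigma|\le2T^{-3}$. We claim that
$$-\operatorname{Im}\Phi\gtrsim v/|\sigma|.\tag{15}$$

Suppose first that $|\sigma\gamma|\le x_0$. Then (7) and Lemma 4 give $\arg\Phi\ge-7\pi/8$. Since $\operatorname{Re}\Phi<0$ and $\arg\Phi<\pi/2$, we have $\arg\Phi\in[-7\pi/8,-\pi/2)$. Therefore $-\operatorname{Im}\Phi\gtrsim|\Phi|\gtrsim m/|\sigma|\ge v/|\sigma|$.

Suppose next that $|\sigma\gamma|>x_0$. Then $|\Phi|\gtrsim m/(|\gamma||\sigma|^2)\ge v/|\sigma|^2$. Since $1/m\le\tau$, (8) gives $\operatorname{Re}U\lesssim\tau/|\sigma|^2$. By (14),
$$|\operatorname{Re}\Phi|/|\Phi|\lesssim T^2(|\sigma|^2+\tau)\lesssim T^{-2}.$$
So $\Phi$ lies within angle $O(T^{-2})$ of the imaginary axis. Lemma 5 keeps it at angle at least $\pi/(2L)$ from the positive half of that axis. It is therefore near the negative half, and $-\operatorname{Im}\Phi\ge|\Phi|/2$. This proves (15).

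Now (15) gives $-\operatorname{Im}\Phi\gtrsim vT^3$, and $\operatorname{Im}U<0$. The error term in (10) is $O(vT^3/D)$. Hence $\operatorname{Im}A<0$ for large $D$. ∎

### A.3 Proof of Theorem 1, Part 2

Let $\kappa\ge m^4$, write $a(z)=\sum_ja_jz^j$, and consider
$$\Pi_{\lambda,\varepsilon'}(z)=1-(1+\varepsilon')z+\lambda T^{-7}z\,a(z)$$
on the connected parameter set
$$0<\lambda\le1,\qquad 0\le\varepsilon'\le\min\{\varepsilon,\ \lambda m^2/T^8\}.$$

**No zeros on the unit circle.** Suppose $e^{i\omega}$ is a zero. The coefficients are real, so we may take $\omega\in[0,\pi]$. Multiplying the equation by $e^{-i\omega/2}$ gives
$$A(\omega)=\frac{T^7}{\lambda}\Big(\varepsilon'\cos\frac\omega2+i(2+\varepsilon')\sin\frac\omega2\Big).$$
Hence $\operatorname{Im}A\ge2T^7\sin(\omega/2)$ and $0\le\operatorname{Re}A\le m^2/T$. For $\omega>0$, the bounds $|A|\le2m^2$ and $\varepsilon\le1/(m^2T^8)$ also give
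$$\operatorname{Re}A\le\frac{\varepsilon'}{\omega}\operatorname{Im}A\le\frac1{T\omega}.$$
This contradicts Lemma 7.

**No zeros in the disc.** By the argument principle, the number of zeros in the unit disc is constant on the parameter set. Take $\varepsilon'=0$ and $\lambda$ small. Rouché's theorem gives exactly one zero in $|z|<2$. It lies in $(1,2)$, because $\Pi_{\lambda,0}(1)>0>\Pi_{\lambda,0}(2)$. So no polynomial in the family vanishes on the closed unit disc.

For the schedule (3), we have $P_\lambda((1+\varepsilon)z)=\Pi_{\lambda,\varepsilon}(z)$. The pair $(\lambda,\varepsilon)$ belongs to the parameter set whenever $\lambda\in[1/\kappa,1]$. Therefore
$$r(c,\kappa)\le\frac1{1+\varepsilon},\qquad S(c,\kappa)\gtrsim\kappa\varepsilon=\frac{m^2}{T^8}.$$

**Choice of $m$.** The constant $D$ is now fixed. If $\mu$ is below a sufficiently large absolute constant, vanilla training proves the statement. Otherwise, choose the largest $m=2^L$ with $3D^4L^5m\le\sqrt\mu$.

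Then $L\ge L_0(D)$ and $m^4\le\mu^2\le\kappa$. By (4), burst replay uses at most $\sqrt\mu\le R$ updates per batch and a table of size $2Lm^2\le\mu\le W$. Since $m\gtrsim\sqrt\mu/\log^5\mu$ and $T\lesssim\log\mu$, we obtain $S(c,\kappa)\gtrsim\mu/\log^{18}\mu$. ∎

### A.4 Proofs of the Propositions

*Proof of Proposition 2.* By linearity,
$$e_t=\bar e_t-\sum_{s<t}V_{t-s}\zeta_s.$$
Here $\bar e_t$ is the noiseless error, and the $V_n$ are the Taylor coefficients of $wc(w)\big((1-w)I+wc(w)H\big)^{-1}$. Taking expectations gives the first statement.

Fix $\rho$ with $r(c,\kappa)<\rho<r'$. Cauchy's estimates, uniformly over $\lambda\in[1/\kappa,1]$, give a constant $K_0$ such that $\|\bar e_t\|^2\le K_0\rho^{2t}\|e_0\|^2$ and $\|V_n\|^2\le K_0\rho^{2n}$. Put $x_t=\mathbb E\|e_t\|^2$. Orthogonality of martingale differences yields
$$x_t\le K_0\rho^{2t}x_0+\frac{K_0}{B}\sum_{s<t}\rho^{2(t-s)}(\alpha x_s+\nu^2).$$
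Let $K=2K_0/(1-(\rho/r')^2)$. If the claimed bound holds for all $s<t$, the right side is at most
$$\frac K2\Big(1+\frac{K\alpha}{B}\Big)\big(r'^{\,2t}x_0+\nu^2/B\big).$$
Since $B\ge K\alpha$, induction completes the proof. ∎

*Proof of Proposition 3.* For Part 1, as $\lambda\to0$, one zero of $P_\lambda$ is $1+\lambda c(1)+o(\lambda)$, and the others tend to infinity. Since $P_\lambda(1)\ne0$, convergence forces $c(1)>0$. For $\lambda$ in a compact subset of $(0,1]$, all zeros stay a positive distance from the closed unit disc. Hence $\log(1/r(c,\kappa))\sim c(1)/\kappa$, and $S(c,\kappa)\to c(1)/2$.

For $t\ge0$ we have $P_1+t(1-w)=(1+t)P_{1/(1+t)}$. So $P_1/(1-w)$ omits $(-\infty,0]$ in the unit disc, and
$$1+\frac{wc(w)}{1-w}=\left(\frac{1+\psi(w)}{1-\psi(w)}\right)^2$$
for a holomorphic self-map $\psi$ of the disc with $\psi(0)=0$. The first nonzero entry of $c$ is four times the first nonzero Taylor coefficient of $\psi$. Its magnitude is therefore at most $4$. If no entry is larger, then $c(1)\le4R$.

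For Part 2, $P_\lambda(1)\ne0$, and $P_\lambda(e^{i\omega})=0$ with $\omega\in(0,\pi]$ is equivalent to
$$\lambda\eta\,e^{iW\omega/2}\sin(W\omega/2)=2i\sin^2(\omega/2).$$
This holds exactly when $W\omega$ is an odd multiple of $\pi$ and $\lambda\eta=2\sin^2(\omega/2)$. For small $\lambda\eta$, all zeros lie outside the closed disc. Thus the schedule converges for every $\kappa$ exactly when $\eta<2\sin^2(\pi/(2W))$. By Part 1, its limiting speed-up is $W\eta/2$. ∎
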